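# Community Detection with Few Rounds of Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a network of $n$ nodes split into $K$ hidden communities. A sample of a node pair is positive with probability $p$ inside a community and $q<p$ across communities. Yun and Proutiere (2014) compared non-adaptive and fully adaptive sampling for fixed $K$. We determine the budget needed when samples are collected in $r$ rounds, for every $r$ and for $K$ up to $n/\log^4 n$, assuming bounded likelihood ratios.

For partial recovery, each round takes one more logarithm. The best accuracy is linear in the budget and reaches one at $nK\log^{(r)}K/KL(p,q)$.

Exact recovery follows the triangular numbers instead. When $K=n^{\Omega(1)}$, the optimal budget has order $nK\log^{(a)}n/KL(p,q)$, where $a$ is the largest integer with $a(a+1)/2\le r$. The order therefore drops at rounds $3,6,10,\dots$ and at no others, and matching the order of the fully adaptive budget takes $(\frac12+o(1))(\log^*n)^2$ rounds. At $r=3,6,10,\dots$ we also find the sharp threshold. The lower bounds hold for all strategies and are attained in polynomial time.

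## 1. Introduction

When observing interactions is costly, one has to decide which pairs to observe as well as how to cluster the results. Yun and Proutiere (2014) formulated this joint problem and asked how much is gained by letting past observations guide the sampling. They studied two extremes: all pairs are chosen in advance, or each pair is chosen after all earlier outcomes are known.

Surveys and crowdsourcing campaigns lie between these extremes, since they run in a few large batches. With a fixed number of communities and bounded likelihood ratios, adaptivity changes the budget for exact recovery only by a constant factor. With many communities the factor is unbounded. In this paper we determine how much of it is gained in each round.

**Contributions.** Write $D=KL(p,q)$, let $T$ be the budget, and let $L_j$ be the $j$-fold iterated logarithm, floored at $1$.

*a. Partial recovery.* If $L_r(K)\to\infty$, the largest expected proportion of correctly classified nodes after $r$ rounds is
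$$\min\Big\{1,\frac{TD}{nK\,L_r(K)}\Big\}+o(1).$$

*b. Exact recovery.* We determine the optimal budget up to a constant factor, uniformly in $r$ and $K$. For $K=n^{\Omega(1)}$, the orders in units of $nK/D$ are as follows.

| Rounds | 1 | 2 | 3 | 4 | 5 | 6 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| All but $o(n)$ nodes | $L_1(n)$ | $L_2(n)$ | $L_3(n)$ | $L_4(n)$ | $L_5(n)$ | $L_6(n)$ | $L_9(n)$ | $L_{10}(n)$ |
| All nodes | $L_1(n)$ | $L_1(n)$ | $L_2(n)$ | $L_2(n)$ | $L_2(n)$ | $L_3(n)$ | $L_3(n)$ | $L_4(n)$ |

With budget $O(nK/D)$, classifying 99% of the nodes takes about $\log^*n$ rounds. Classifying all of them takes about $\frac12(\log^*n)^2$ rounds.

*c. Sharp thresholds.* For $K=n^{\Omega(1)}$ and $r=a(a+1)/2\ge3$ fixed, the best probability of exact recovery jumps from $0$ to $1$ at $T=nKL_a(n)/D_+$. Here $D_+$ is the Chernoff–Hellinger divergence.

*d. Algorithms.* One polynomial-time procedure, Iterated Sieve, attains all these bounds. When $nD\ge K\log^3n$, they can also be attained without sampling any pair twice. They therefore describe the query complexity of the stochastic block model as well.

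**Related work.** For fixed $K$, Yun and Proutiere (2019) found the optimal error exponent of fully adaptive sampling. Abbe and Sandon (2015) introduced the Chernoff–Hellinger divergence to characterize exact recovery from a fully observed graph. Growing $K$ has been studied as clustering with a faulty oracle, where $p,q=(1\pm\delta)/2$. Mazumdar and Saha (2017) proved a lower bound $\Omega(nK/\delta^2)$. Xia and Huang (2022) obtained the fully adaptive order $n(K+\log n)/\delta^2$, up to an additive term polynomial in $K$, $1/\delta$ and $\log n$. Teo et al. (2026) treat a fixed set of items with vanishing error probability, and Basu et al. (2026) treat neighborhood queries. For noiseless answers, rounds are studied by Black, Mazumdar and Saha (2025) and by Chakrabarty, Dudeja and Saulpic (2026).

Iterated logarithms are known to govern a single noisy search at constant error probability. See Goyal and Saks (2010) for the OR function and Agarwal et al. (2017) for finding biased coins. One sieve in our algorithm is essentially the elimination scheme of Agarwal et al., and Lemma 8 is a variant of these lower bounds. Reference kernels and local changes of measure come from Yun and Proutiere (2014). Restarting the search for unresolved nodes appears in Xia and Huang (2022). The proof of Theorem 1 is close in spirit to the decomposition into dense sources of Göös et al. (2016). To our knowledge, the triangular law, the $(\log^*n)^2$ round complexity and the sharp thresholds are new.

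## 2. Models and Objectives

The nodes $v\in\{1,\dots,n\}$ have independent uniform labels $\sigma_v\in\{1,\dots,K\}$. A sample of a pair $\{u,v\}$ is Bernoulli with mean $p$ if $\sigma_u=\sigma_v$, and with mean $q$ otherwise. Given $\sigma$, all samples are independent, including repeated samples of one pair.

The parameters are known and may depend on $n$. We assume throughout that, for a constant $\rho$,
$$0<q<p<1,\qquad \max\Big\{\frac pq,\frac{1-q}{1-p}\Big\}\le\rho,\qquad 2\le K\le \frac n{\log^4n}.\tag{1}$$
This covers dense interactions, sparse interactions and the case $p/q\to1$. Unless stated otherwise, constants depend only on $\rho$.

### 2.1 Sampling strategies

In each round, an *$r$-round strategy* chooses a multiset of pairs and then sees their outcomes. The choice depends on earlier outcomes and on a random seed. The strategy has *budget* $T$ if it never takes more than $T$ samples in total.

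It then outputs a partition into at most $K$ groups. Let $\varepsilon$ be the proportion of misclassified nodes under the best matching of groups to labels. *Exact recovery* means $\varepsilon=0$.

### 2.2 Divergences and iterated logarithms

Let $R$ be the likelihood ratio of one sample. It equals $p/q$ for outcome 1 and $(1-p)/(1-q)$ for outcome 0. Write $\mathbb E_q$ for expectation under Bernoulli$(q)$, and set
$$D=KL(p,q),\qquad D_+=1-\min_{0\le\gamma\le1}\mathbb E_q[R^\gamma].$$
Since $R\in[1/\rho,\rho]$, the usual divergences are all comparable to $\mathbb E_q(R-1)^2$. In particular $D\le\log\rho$, and there is a constant $C_0\ge1$ such that
$$KL(q,p),\ \chi^2(p,q),\ \chi^2(q,p),\ \mathbb E_q\log^2R\ \le\ C_0D,\qquad \frac D{C_0}\le 1-\mathbb E_q\sqrt R\le D_+\le D.\tag{2}$$

Let $L_0(x)=x$ and $L_{j+1}(x)=\max\{1,\log L_j(x)\}$. Let $\log^*x$ be the least $j$ with $L_j(x)=1$. Let $a(r)$ be the largest integer $a$ with $a(a+1)/2\le r$, and define
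$$\lambda_1=\lambda_2=\log n,\qquad \lambda_r=\min\{L_{a(r)}(n),\,L_{a(r-2)}(K)\}\quad(r\ge3).$$
If $K=n^{\Omega(1)}$, then $\lambda_r$ has the order of $L_{a(r)}(n)$.

## 3. Lower Bounds

The bounds in this section allow unlimited computation and unlimited resampling.

### 3.1 Partial recovery

**Theorem 1.** *If $L_r(K)\to\infty$, every $r$-round strategy with budget $T$ satisfies*
$$1-\mathbb E[\varepsilon]\le(1+o(1))\frac{TD}{nK\,L_r(K)}+o(1).$$

A sample has two endpoints, so treating each node as a separate search loses a factor of two. The proof avoids this loss by tracking the entropy of the whole partition.

### 3.2 Exact recovery

**Theorem 2.** *There is a constant $c>0$ such that, for all large $n$ and all $r$, every $r$-round strategy that achieves exact recovery with probability at least $2/3$ has budget*
$$T\ge c\,\frac nD\,\big(\log n+K\lambda_r\big).$$

The triangular numbers arise as follows. A strategy that spends $x/D$ samples per node and community misses the true community of a fraction $e^{-O(x)}$ of the nodes. It could afford exponentially more samples for these nodes, but it must first learn which ones they are. They stand out only when the searches for the other nodes finish, and for $x$ near $L_a(K)$ this takes $a$ rounds. The next attempt takes $a-1$ rounds, and so on. The proof shows that these waiting times cannot be overlapped.

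At the rounds where the order drops, we obtain the exact constant.

**Theorem 3.** *Fix $a\ge2$ and $\beta<1$, and let $K\to\infty$. Every strategy with $a(a+1)/2$ rounds and budget*
$$T\le\beta\,\frac{nK\,L_a(K)}{D_+}$$
*achieves exact recovery with probability tending to $0$.*

## 4. Algorithms

### 4.1 Iterated Sieve

A *test at level $x$* takes $\lceil4C_0x/D\rceil$ samples and passes if their likelihood ratio is at least $1$. By (2), each of its two error probabilities is at most $e^{-4x}$ for $x\ge1$.

The algorithm has a target $N\in\{n,K\}$ and a depth $a$ with $1\le a\le\log^*N$. It has three steps.

**1. Reference kernels.** Let $\mathcal A$ consist of the first $Ks$ nodes, where $s=\lceil\log^{5/4}n\rceil$. In round 1, test every pair in $\mathcal A$ at level $\log n$. The passing pairs divide $\mathcal A$ into kernels $\mathcal A_1,\dots,\mathcal A_K$.

**2. Sieves.** Every other node $u$ keeps a list of candidate labels. Label $k$ is tested by sampling pairs between $u$ and $\mathcal A_k$. The level increases as the list shrinks. Unresolved nodes start again at a higher level.

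The very first test also takes place in round 1, when the kernels are still unknown. For this test we sample each pair $\{u,v\}$ with $v\in\mathcal A$ a Poisson$(t/s)$ number of times, and group the outcomes by kernel afterwards. By default $t=5C_0L_a(N)/D$.

**3. Verification.** If $N=K$, two more rounds check and repair the labels.

> **Algorithm 1: Iterated Sieve**
>
> 1. Build the kernels during round 1.
> 2. For $d=a,a-1,\dots,1$, run a sieve of depth $d$:
>    - Give each unlabelled node the list $\{1,\dots,K\}$.
>    - For $j=d,d-1,\dots,1$, use one round to test each listed label at level $L_j(N)$, and delete those that fail.
>    - If exactly one label remains, assign it to the node.
>
>    Then give arbitrary labels to the remaining nodes.
> 3. If $N=K$, test the assigned label of each node outside $\mathcal A$ at level $\log n$. If it fails, test all $K$ labels at that level and assign one that passes.

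The algorithm aborts if the next round would exceed the budget.

**Theorem 4.** *Suitable versions of Iterated Sieve run in time polynomial in $n$ and $T$ and satisfy the following.*

*(i) If $L_r(K)\to\infty$, then $r$ rounds and budget $T$ give $1-\mathbb E[\varepsilon]\ge\min\{1,TD/(nKL_r(K))\}-o(1)$.*

*(ii) For every $r$, exact recovery holds with high probability in $r$ rounds with budget $C\frac nD(\log n+K\lambda_r)$.*

*(iii) Fix $a\ge2$ and $\beta>1$, and let $K\ge\log n$. Exact recovery holds with high probability in $a(a+1)/2$ rounds with budget $\beta nKL_a(n)/D_+$.*

Parts (i) and (ii) match Theorems 1 and 2. Part (iii) matches Theorem 3 whenever $\log\log K\sim\log\log n$. We can now count the rounds needed to reach the order of the fully adaptive budget.

**Corollary 5.** *Let $K\ge\log n$, fix $\varepsilon_0\in(0,1)$, and let $T=CnK/D$ for a sufficiently large constant $C$. The least number of rounds needed for $\mathbb E[\varepsilon]\le\varepsilon_0$ is $\log^*n+O(1)$. The least number needed for exact recovery with high probability is*
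$$\tfrac12(\log^*n)^2+O(\log^*n).$$

### 4.2 Sampling each pair once

**Theorem 6.** *If $nD\ge K\log^3n$, the recovery guarantees of Theorem 4 are attained by strategies that sample each pair at most once.*

This variant finds the kernels by exhaustive search, so we make no claim about its running time.

## 5. Conclusion

We determined the trade-off between rounds and samples in community detection. Partial recovery gains a logarithm in every round, whereas exact recovery with polynomially many communities gains one only at the triangular numbers. We have not determined the leading constant for exact recovery at other values of $r$, and we have not treated unequal community proportions.

## Appendix A. Lower Bounds

Throughout this appendix, $B=TD/(nK)$ and $\mathbb P$ denotes the true law.

### A.1 Proof of Theorem 1

Put $y_i=L_{r+1-i}(K)$. Then $y_1\to\infty$, $y_{i+1}=e^{y_i}$ and $y_r=\log K$. Let $\theta_0=1$ and $\theta_i=e^{y_i}/y_i^2$. For large $n$, the sums $\Theta_i=\theta_0+\dots+\theta_i$ satisfy $\Theta_i\le2\theta_i$.

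We add information to the history and maintain blocks of nodes known to share a label. Initially the blocks are singletons. For a pair in different blocks, let $\pi$ be the posterior probability that its labels agree.

After round $i<r$, and as long as some such pair has $\pi>\theta_i/K$, we reveal whether the labels of the first such pair agree. If they do, we merge the two blocks. No pair is examined twice, so this process ends. Let $M_i$ be the number of merges made after round $i$, and let $M$ be the running total.

Let $\mathrm{Ent}$ be the entropy of the current posterior of $\sigma$, and define
$$\Delta=(n-M)\log K-\mathrm{Ent}.$$
Initially $\Delta=0$. We always have $\Delta\ge0$, because $\sigma$ is constant on each of the $n-M$ blocks.

*Effect of a round.* The samples of round $i$ are independent given $\sigma$ and the history. Their joint information is therefore at most the sum of their individual informations. A sample inside a block gives none. Any other sample gives at most $\pi D\le\theta_{i-1}D/K$, by comparison with the reference law Bernoulli$(q)$. Thus $\mathbb E\Delta$ increases by at most $nB\theta_{i-1}$.

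*Effect of a revelation.* The expected entropy decreases by the binary entropy of $\pi$, which is at most
$$\pi\log(e/\pi)\le\pi\big(\log K-\log(\theta_i/e)\big).$$
Meanwhile $M$ increases by one with probability $\pi$. So $\Delta$ decreases in conditional expectation by at least $\pi\log(\theta_i/e)$.

Since $\Delta\ge0$, these two estimates give
$$\mathbb EM_i\le\frac{nB\,\Theta_{i-1}}{\log(\theta_i/e)},\qquad \mathbb E\Delta_{\rm final}\le nB\,\Theta_{r-1}.$$

Given the output, $\sigma$ is determined by a matching, the set of misclassified nodes and their labels. Hence
$$\mathbb E[\mathrm{Ent}_{\rm final}]\le K\log K+n\log2+n\mathbb E[\varepsilon]\log K.$$
It follows that
$$1-\mathbb E[\varepsilon]\le\sum_{i=1}^{r-1}\frac{B\,\Theta_{i-1}}{y_i-2\log y_i-1}+\frac{B\,\Theta_{r-1}}{y_r}+o(1).$$
The term containing $\Theta_0$ is $(1+o(1))B/y_1$. For $i\ge2$, the term containing $\Theta_{i-1}$ is $O(B/y_{i-1}^2)$, and these terms sum to $O(B/y_1^2)$. ∎

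### A.2 Proof of Theorem 2

We first introduce notation for a fixed node $u$.

- The *load* of a collection of samples at $u$ is their number times $D/K$.
- $S_i$ is the load of $u$ in the first $i$ rounds. It is determined after round $i-1$.
- $B_u=\mathbb E_{\mathbb P}[S_r]$. The average of $B_u$ over $u$ is at most $2B$.
- $\mathcal F_i$ is generated by the seed, all labels except $\sigma_u$, and the outcomes of the first $i$ rounds.
- $N_i(k)$ counts the samples of round $i$ between $u$ and nodes of label $k$. The product of $R$ over these samples is $\Lambda_i(k)$.

For a set $J$ of rounds, define a law $\mathbb Q_u^J$ as follows. Draw $\sigma$ and an independent uniform *decoy* label $\tau$. A sample of $\{u,v\}$ has mean $p$ if its round is in $J$ and $\sigma_v=\tau$, and mean $q$ otherwise. Samples not involving $u$ are unchanged. Write $\mathbb Q_u=\mathbb Q_u^\emptyset$, so that $d\mathbb P/d\mathbb Q_u=\prod_i\Lambda_i(\sigma_u)$.

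Under $\mathbb Q_u^J$, the label $\sigma_u$ is uniform and independent of $\mathcal F_r$. With high probability every label occurs outside $u$, and then at most one value of $\sigma_u$ makes the output correct. Thus
$$\mathbb Q_u^J(\varepsilon=0)\le1/K+o(1).\tag{3}$$

Call a sample *altered* if its mean under $\mathbb Q_u^J$ differs from its mean under $\mathbb P$. We use three lemmas, proved in Sections A.4–A.6. The first transfers (3) to the true law.

**Lemma 7.** *Let $\mathcal U$ be a set of at least $\sqrt n$ nodes. Let $\zeta$ be the average over $u\in\mathcal U$ of the $\mathbb Q_u^J$-probability that more than $\log n/(4C_0D)$ samples are altered. Then $\mathbb P(\varepsilon=0)\le1/K+\zeta+o(1)$.*

The second says that a signal needs several rounds to become visible. Let $\kappa=1/(8C_0)$, let $x_*$ be a large constant, and let $\exp^{(\ell)}$ be the $\ell$-fold exponential.

**Lemma 8.** *Let $i\ge0$, $\ell\ge1$, $x\ge x_*$ and $\exp^{(\ell)}(x)\le K$. Suppose the load of $u$ in rounds $i+1,\dots,i+\ell$ never exceeds $x$. Let $g(1),\dots,g(K)\ge0$ be $\mathcal F_i$-measurable, with $\mathbb E_{\mathbb Q_u}g(\sigma_u)=1$ and $\mathbb E_{\mathbb Q_u}g(\sigma_u)^2\le e^{x/4}$. Define $\mathbb H$ by*
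$$\frac{d\mathbb H}{d\mathbb Q_u}=g(\sigma_u)\prod_{j>i}\Lambda_j(\sigma_u).$$
*On $\mathcal F_{i+\ell}$, the total variation distance between $\mathbb H$ and $\mathbb Q_u$ is at most*
$$\mathbb E_{\mathbb Q_u}\Big|\frac1K\sum_kg(k)-1\Big|+\mathbb H\big(DN_{i+1}(\sigma_u)>\kappa x\big)+\frac1x.$$

The third limits how fast the load of a node without signal can grow.

**Lemma 9.** *Let $i\ge0$, $\ell\ge1$, $x\ge x_*$, $0\le b'\le b\le x$ and $b>B_u$. If $\exp^{(\ell)}(x)\le K$, then*
$$\mathbb Q_u(S_i\le b',\ S_{i+\ell+1}>b)\le\frac{C_0b'+1}{\log(b/B_u)}+\frac{8C_0b+1}{x}.\tag{4}$$
*For $\ell=1$, the same bound holds for $\mathbb Q_u^{\{i+1\}}$ with no condition on $K$.*

We apply (4) along a tower. Given $x_0\ge\max\{x_*,B_u\}$ and $0<\theta\le1$, put
$$x_m=e^{x_{m-1}},\qquad b_0=\theta x_0,\qquad b_m=\sqrt{x_m}\quad(m\ge1).\tag{5}$$
Then $\log(b_m/B_u)\ge x_{m-1}/4$ for $m\ge1$. Hence the right-hand sides of (4) for $(b',b,x)=(b_{m-1},b_m,x_m)$, summed over $m\ge1$, are at most
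$$4C_0\theta+5/x_0.\tag{6}$$

Now suppose that $\mathbb P(\varepsilon=0)\ge2/3$.

*Step 1: $T=\Omega(n\log n/D)$.* Let $J$ contain all rounds. The outcomes then have the same law under $\mathbb Q_u^J$ as under $\mathbb P$. On average over $u$, the expected number of altered samples is at most $2T/n$. Lemma 7 and Markov's inequality give
$$\frac23\le\frac12+\frac{8C_0TD}{n\log n}+o(1).$$

*Step 2: $B=\Omega(1)$.* Choose $u$ with $B_u\le2B$, and stop the strategy just before the load of $u$ would exceed $\sqrt B$. This happens with $\mathbb P$-probability at most $2\sqrt B$. For the stopped strategy, $KL(\mathbb Q_u\|\mathbb P)\le C_0\sqrt B$. Pinsker's inequality and (3) give
$$\frac23\le\frac12+2\sqrt B+\big(C_0\sqrt B\big)^{1/2}+o(1).$$

*Step 3: $B=\Omega(\lambda_r)$.* By Step 2, we may assume that $\lambda_r$ exceeds a large constant. Suppose $B\le c'\lambda_r$ for a small constant $c'$. At least $n/2$ nodes satisfy $B_u\le4c'\lambda_r$. Let $\mathcal U$ be the set of these nodes, and fix $u\in\mathcal U$.

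Use (5) with $x_0=\lambda_r$. Write $a=a(r)$ and, for $r\ge3$, $a'=a(r-2)$. The definition of $\lambda_r$ gives $x_{a-1}\le\log n$ and, for $r\ge3$, $x_{a'}\le K$.

Divide time into phases $m=0,\dots,a-1$. Phase $m\le a-2$ has $a'-m+1$ rounds, and the last phase has two. These phases cover at least $r$ rounds:

- If $r\le2$, there is one phase, with two rounds.
- If $a'=a$, the total is $a(a+1)/2+a\ge r$.
- Otherwise $a'=a-1$ and $r\le a(a+1)/2+1$, which is the total.

Add empty rounds so that the number of rounds equals this total, and call it $\bar r$. Take $J=\{\bar r-1\}$. Then $\mathbb Q_u^J$ agrees with $\mathbb Q_u$ before the last phase.

Apply Lemma 9 to each phase $m$ with $(b',b,x)=(b_{m-1},b_m,x_m)$, where $b_{-1}=0$. For $m\le a-2$ take $\ell=a'-m$, which is allowed because $\exp^{(\ell)}(x_m)=x_{a'}\le K$. For the last phase use the second statement of the lemma. Adding the bound for phase 0 to (6) gives
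$$\mathbb Q_u^J(S_{\bar r}>b_{a-1})\le\frac1{\log(\theta/(4c'))}+12C_0\theta+\frac6{x_0}.$$
For large $n$ we have $b_{a-1}\le\theta\log n$.

An altered sample either joins $u$ to label $\sigma_u$, or joins $u$ to label $\tau$ in round $\bar r-1$. The label $\sigma_u$ is independent of $\mathcal F_{\bar r}$, and $\tau$ is independent of $\mathcal F_{\bar r-2}$. So the expected number of altered samples on the event $\{S_{\bar r}\le b_{a-1}\}$ is at most $2b_{a-1}/D$. By Markov's inequality, Lemma 7 applies with
$$\zeta\le\frac1{\log(\theta/(4c'))}+20C_0\theta+\frac6{x_0}.$$
Choose $\theta$ small and then $c'$ small, so that $\zeta<1/7$. Then $\mathbb P(\varepsilon=0)\le\frac12+\frac17+o(1)<\frac23$, a contradiction. Steps 1 and 3 prove the theorem. ∎

### A.3 Proof of Theorem 3

Let $y=L_a(K)$ and $x=e^y=L_{a-1}(K)\le\log K$. Fix $\eta>0$ with $\beta<1-6\eta$. Implicit constants in this proof may depend on all parameters that are fixed. By choosing the best seed, we may assume that the strategy is deterministic. Let $n_{uv}$ be the number of samples of $\{u,v\}$ in round 1.

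Call a node *heavy* if its load in round 1 exceeds $y^2$, and *light* otherwise. For light $u$, let $t_u=K^{-1}\sum_{v\text{ heavy}}n_{uv}$. Each sample is counted for at most one light node, so $\sum_ut_u\le T/K$. Also $B\le C_0y$. By Markov's inequality, there are a constant $C_1\ge1$ and a set $\mathcal U$ of $\Omega(n)$ light nodes satisfying
$$B_u\le C_1y,\qquad t_uD_+\le(1-6\eta)y.$$
We will show that, uniformly over $u\in\mathcal U$,
$$\mathbb Q_u\big(S_{a+1}>e^{(1-\eta)y}\big)\to0.\tag{7}$$

This implies the theorem. Use (5) with $x_0=x$ and $\theta=e^{-\eta y}$, so that $x_{a-1}=K$. Let phase 0 consist of the first $a+1$ rounds. For $1\le m\le a-2$, let phase $m$ have $a-m$ rounds, and apply Lemma 9 to it with $\ell=a-1-m$. The phases cover exactly $a(a+1)/2$ rounds.

By (6) and (7), the total load of $u$ is at most $b_{a-2}=o(\log K)$ with high $\mathbb Q_u$-probability. The number of altered samples is then $o(\log n/D)$ with high probability. Lemma 7 with $J=\emptyset$ gives $\mathbb P(\varepsilon=0)\to0$.

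To prove (7), fix $u\in\mathcal U$ and a constant $0<\xi<1/(2C_0)$. Divide the round-1 partners $v$ of $u$ into three types:

- *thick*, if $Dn_{uv}>\xi y$;
- *anchors*, if heavy and not thick;
- *ordinary*, if light and not thick.

There are at most $C_1K/\xi$ thick partners.

Let $W(k)$ be the product of $R$ over the round-1 samples between $u$ and anchors of label $k$. Define $W'(k)$ in the same way for ordinary partners. Put
$$\phi(k)=\min\{1,W(k)\}\,\mathbf 1\{\text{no thick partner has label }k\},$$
$$z=\mathbb E_{\mathbb Q_u}\phi(\sigma_u),\qquad g(k)=\phi(k)W'(k)/z.$$
Then $\mathbb E_{\mathbb Q_u}g(k)=1$ for every $k$. Let $\mathbb H$ be the law of Lemma 8 with $i=1$ and these weights. It satisfies
$$\frac{d\mathbb H}{d\mathbb P}=\frac{\phi(\sigma_u)}{z\,W(\sigma_u)}\le\frac1z.\tag{8}$$

*Step 1: $z\ge e^{-(1-5\eta)y}$.* Let $\gamma\in(0,1)$ attain the minimum defining $D_+$, and write $W=W(\sigma_u)$. Then
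$$\mathbb E_{\mathbb Q_u}W^\gamma=\prod_{v\text{ anchor}}\Big(1-\frac{1-(1-D_+)^{n_{uv}}}K\Big)\ge e^{-(1+o(1))t_uD_+}.$$

Tilt $\mathbb Q_u$ by $W^\gamma$, and write $\widetilde{\mathbb E}$ for the tilted expectation. Each anchor now has label $\sigma_u$ with probability at most $1/K$. Given the labels, the terms $\log R$ in $\log W$ are independent with variance $O(D)$. They have mean zero because $\gamma$ is a minimizer. Thus $\widetilde{\mathbb E}\log^2W=O(y)$. Since $\min\{1,W\}\ge W^\gamma e^{-|\log W|}$, Jensen's inequality gives
$$\mathbb E_{\mathbb Q_u}\min\{1,W\}\ge e^{-O(\sqrt y)}\,\mathbb E_{\mathbb Q_u}W^\gamma.$$
Independently of $W$, no thick partner has label $\sigma_u$ with probability bounded away from zero. The bound on $z$ follows.

*Step 2: the first round is indistinguishable.* By (2),
$$\mathbb E_{\mathbb Q_u}W'(k)^2\le\prod_{v\text{ ordinary}}\Big(1+\frac{e^{C_0Dn_{uv}}-1}K\Big)\le\exp\big(C_0C_1y\,e^{C_0\xi y}\big)=e^{o(x)}.$$
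Hence $\mathbb E_{\mathbb Q_u}g(k)^2\le e^{o(x)}$.

Let $V_k$ be the set of nodes other than $u$ with label $k$. Given the labels, the $g(k)$ are independent under $\mathbb Q_u$, with means $f(V_k)$. The function $f$ is nonincreasing, by concavity of $\min\{1,\cdot\}$. For $k'\ne k$, the conditional mean of $f(V_{k'})$ given $V_k$ is therefore nondecreasing in $V_k$.

Harris's inequality states that a nonincreasing and a nondecreasing function of independent bits have nonpositive covariance. It gives $\mathrm{Cov}(g(k),g(k'))\le0$, so
$$\mathrm{Var}_{\mathbb Q_u}\Big(\frac1K\sum_kg(k)\Big)\le\frac{e^{o(x)}}K\to0.\tag{9}$$
The same inequality gives
$$\mathbb H(\sigma_v=\sigma_u)\le1/K\quad\text{for all }v\ne u.\tag{10}$$

By (9), $\mathbb H$ and $\mathbb Q_u$ are within $o(1)$ in total variation on $\mathcal F_1$. So are $\mathbb P$ and $\mathbb Q_u$, by Lemma 8 with $i=0$, $\ell=1$ and unit weights. Since $B_u\le C_1y$, we conclude that
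$$\mathbb H(S_2>y^2)\to0.\tag{11}$$

*Step 3: partners with hidden labels reveal almost nothing.* Let $\Gamma_0$ contain each node other than $u$ with probability $\delta=\eta/(2C_1)$, independently of everything else. Let $\Gamma$ be the union of $\Gamma_0$, the anchors and the thick partners. Let $\mathcal G$ be generated by $\Gamma_0$, $\sigma_u$, the labels in $\Gamma$ and the outcomes of round 1.

Obtain $\mathbb H'$ from $\mathbb H$ by giving mean $q$ to all round-1 samples between $u$ and ordinary partners outside $\Gamma_0$. We claim that $KL(\mathbb H\|\mathbb H')\to0$ on $\mathcal G$.

Reveal these samples last, one at a time. A sample of $\{u,v\}$ has conditional mean $q+\pi(p-q)$ under $\mathbb H$, where $\pi$ is the current conditional probability that $\sigma_v=\sigma_u$. It contributes at most $C_0D\,\mathbb E_{\mathbb H}\pi^2$ to the divergence.

By Jensen's inequality, we may replace $\pi$ by the posterior $\pi^*$ given all labels except $\sigma_v$ and all outcomes of round 1. The density (8) does not involve $\sigma_v$. Hence
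$$\pi^*=\frac{Z(\sigma_u)}{\sum_kZ(k)},\qquad \mathbb E_{\mathbb H}(\pi^*)^2=\frac1K\,\mathbb E_{\mathbb H}[\pi^*\mid\sigma_v=\sigma_u],$$
where $Z(k)$ is the product of $R$ over the round-1 samples between $v$ and label $k$. The arithmetic–geometric mean inequality gives
$$\log\pi^*\le-\log(K-1)+\log Z(\sigma_u)-\frac1{K-1}\sum_{k\ne\sigma_u}\log Z(k).$$

Condition on $\sigma_v=\sigma_u$. Because $v$ is light and not thick, (10) shows that $Z(\sigma_u)$ has $O(y^2/D)$ factors in expectation. The other $Z(k)$ have $O(y^2/D)$ factors on average over $k$. A product of $m$ factors satisfies $\mathbb E|\log Z|=O(mD+1)$.

The last two terms of the display therefore have expected absolute value $O(y^2)$. So $\pi^*\le K^{-1/2}$ except with conditional probability $O(y^2/\log K)$. Summing over at most $C_1yK/D$ samples, the divergence is $O(y^3/\log K)$. This tends to zero because $y\le\log\log K$.

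*Step 4: the second round misses the true community.* On $\mathcal G$ we have $d\mathbb H'/d\mathbb Q_u\le W''/z$. Here $W''$ is the product of $R$ over the round-1 samples between $u$ and ordinary partners in $\Gamma_0$ of label $\sigma_u$.

Let $X$ be $D$ times the number of these samples. Under $\mathbb H$, it is a sum of independent terms in $[0,\xi y]$, with mean at most $\eta y/2$. Chebyshev's inequality gives $\mathbb H(X>\eta y)\le2\xi/\eta$. Given $X$, the variable $\log W''$ has mean $X$ and variance $O(X)$. Thus
$$\mathbb H(W''>e^{2\eta y})\le2\xi/\eta+o(1).\tag{12}$$

Let $N^\Gamma$ count the round-2 samples between $u$ and nodes of $\Gamma$ with label $\sigma_u$. It is $\mathcal G$-measurable. Since $\sigma_u$ is independent of everything else under $\mathbb Q_u$, we have $\mathbb E_{\mathbb Q_u}[DN^\Gamma;\,S_2\le y^2]\le y^2$. Step 1 and Markov's inequality then give
$$\mathbb H'\big(DN^\Gamma>e^{(1-2\eta)y},\ S_2\le y^2,\ W''\le e^{2\eta y}\big)\le y^2e^{-\eta y}.$$
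By Step 3, Pinsker's inequality, (11) and (12),
$$\mathbb H\big(DN^\Gamma>e^{(1-2\eta)y}\big)\le2\xi/\eta+o(1).$$

Under $\mathbb H$, the set $\Gamma_0$ is independent of the labels and outcomes. Given these, $N^\Gamma$ is at most $N_2(\sigma_u)$ and has mean at least $\delta N_2(\sigma_u)$. It is therefore at least $\delta N_2(\sigma_u)/2$ with probability at least $\delta/2$. Since $\delta\kappa x/2>e^{(1-2\eta)y}$ for large $n$,
$$\mathbb H\big(DN_2(\sigma_u)>\kappa x\big)\le\frac{4\xi}{\delta\eta}+o(1).\tag{13}$$

*Step 5: proof of (7).* Stop the strategy just before the load of $u$ would exceed $e^{(1-\eta)y}$. The event $E$ in (7) becomes the event that one of the first $a+1$ rounds is refused. It belongs to $\mathcal F_a$. By (8), Step 1 and Markov's inequality,
$$\mathbb H(E)\le\mathbb P(E)/z\le C_1y\,e^{-4\eta y}.$$
Apply Lemma 8 with $i=1$ and $\ell=a-1$, using (9) and (13). It gives $\mathbb Q_u(E)\le4\xi/(\delta\eta)+o(1)$. Since $\delta$ and $\eta$ do not depend on $\xi$, letting $\xi\to0$ proves (7). ∎

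### A.4 Proof of Lemma 7

Include an independent $\tau$ in $\mathbb P$. Let $\widetilde{\mathbb Q}_u$ perform only the first $m_0=\lfloor\log n/(4C_0D)\rfloor$ alterations. The average total variation distance between $\widetilde{\mathbb Q}_u$ and $\mathbb Q_u^J$ is at most $\zeta$.

Reveal $\sigma$, $\tau$ and the seed, and then the samples one at a time. The density $Y_u=d\widetilde{\mathbb Q}_u/d\mathbb P$ is the final value of a $\mathbb P$-martingale started at 1, and
$$\mathbb EY_u^2\le(1+C_0D)^{m_0}\le n^{1/4}.$$
Each sample changes at most two of these martingales. Orthogonality of increments therefore gives
$$\mathrm{Var}\Big(\frac1{|\mathcal U|}\sum_{u\in\mathcal U}Y_u\Big)\le\frac2{|\mathcal U|^2}\sum_{u\in\mathcal U}\mathrm{Var}(Y_u)\le2n^{-1/4}.$$
So $\mathbb P$ is within $o(1)$ in total variation of the average of the $\widetilde{\mathbb Q}_u$. The lemma follows from (3). ∎

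### A.5 Proof of Lemma 8

Let $z_1=x$ and $z_{j+1}=e^{z_j}$, so that $z_{\ell+1}\le K$. Say that label $k$ *overflows* in round $i+j$ if $DN_{i+j}(k)>\kappa z_j$. Let $Y_j(k)$ be the product of $\Lambda_{i+1}(k),\dots,\Lambda_{i+j}(k)$, omitting all factors from the first overflow of $k$ onwards.

Work under $\mathbb Q_u$, conditionally on $\mathcal F_i$. Within a round, different labels use different samples. Hence $\mathbb EY_j(k)=1$, and $\mathbb E[Y_j(k)Y_j(k')]=1$ for $k\ne k'$. Moreover,
$$\mathbb EY_j(k)^2\le e^{C_0\kappa(z_1+\dots+z_j)}\le e^{z_j/4}.$$
Removing the conditioning, we obtain
$$\mathbb E_{\mathbb Q_u}\big[g(\sigma_u)^2Y_j(\sigma_u)^2\big]\le z_{j+1}^{1/2}.\tag{14}$$

Let $\widetilde{\mathbb H}$ have density $g(\sigma_u)Y_\ell(\sigma_u)$ with respect to $\mathbb Q_u$. Up to round $i+\ell$, it agrees with $\mathbb H$ unless $\sigma_u$ overflows. The probability of an overflow in round $i+1$ is the second term in the statement.

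For $1\le j<\ell$, an overflow of $\sigma_u$ in round $i+j+1$ is determined by $\sigma_u$ and $\mathcal F_{i+j}$. Its $\mathbb Q_u$-probability is at most $x/(\kappa z_{j+1})$. By Cauchy–Schwarz and (14), its $\widetilde{\mathbb H}$-probability is at most $(x/\kappa)^{1/2}z_{j+1}^{-1/4}$. These bounds sum to at most $1/(2x)$ for $x\ge x_*$.

On $\mathcal F_{i+\ell}$, the density of $\widetilde{\mathbb H}$ is $K^{-1}\sum_kg(k)Y_\ell(k)$. By the orthogonality above and (14),
$$\mathbb E_{\mathbb Q_u}\Big(\frac1K\sum_kg(k)\big(Y_\ell(k)-1\big)\Big)^2\le\frac{z_{\ell+1}^{1/2}}K\le e^{-x/2}.$$
This density is thus within $1/(2x)$ of $K^{-1}\sum_kg(k)$ in $L^1$. The triangle inequality completes the proof. ∎

### A.6 Proof of Lemma 9

Stop the strategy just before the load of $u$ would exceed $b'$ during the first $i$ rounds, or exceed $b$ later. The event $E$ in (4) becomes the event that the stop occurs at one of the rounds $i+1,\dots,i+\ell+1$. It belongs to $\mathcal F_{i+\ell}$, and stopping does not change its probability under any of our laws. Markov's inequality gives $\mathbb P(E)\le B_u/b$.

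Let $\mathbb H$ be the law of Lemma 8 with $g\equiv1$. It differs from $\mathbb P$ only on the samples between $u$ and its own community in the first $i$ rounds. Under $\mathbb H$, their expected number is at most $b'/D$. Hence $KL(\mathbb H\|\mathbb P)\le C_0b'$, and data processing gives
$$\mathbb H(E)\le\frac{KL(\mathbb H\|\mathbb P)+\log2}{\log(1/\mathbb P(E))}\le\frac{C_0b'+1}{\log(b/B_u)}.$$
Also $\mathbb H(DN_{i+1}(\sigma_u)>\kappa x)\le b/(\kappa x)$. Lemma 8 now yields (4).

For the second statement, $\mathbb Q_u^{\{i+1\}}$ and $\mathbb H$ coincide on $\mathcal F_{i+1}$, with $\tau$ playing the role of $\sigma_u$. So Lemma 8 is not needed. ∎

## Appendix B. Iterated Sieve

### B.1 Proof of Theorem 4

With high probability, all tests inside $\mathcal A$ are correct and every kernel has $(1+o(1))s$ nodes. We condition on such labels and outcomes inside $\mathcal A$. The kernels cost $O(K^2\log^{7/2}n/D)=o(nK/D)$ samples, by (1).

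The costs of the other nodes are then independent, with second moments $O((K\log^2n/D)^2)$. Their sum is within $o(nK/D)$ of its mean with high probability. It therefore suffices to bound the expected cost of one node.

Write $x_j=L_j(N)$. Then $x_j\le e^{x_{j+1}}$ and $K\le e^{x_1}$. Since $a\le\log^*N$, we also have $\sum_{j\le a}x_j=O(x_1)$ and $\sum_{j\le a}1/x_j=O(1)$.

In the very first test, each label receives a Poisson number of samples with mean $(1+o(1))t$. Chernoff's bound shows that both error probabilities are at most
$$\exp\big(-(1+o(1))\,tD_+\big).\tag{15}$$
For the default $t$, this is at most $e^{-4x_a}$.

*One sieve.* With the default tests, a sieve of depth $d$ has expected cost
$$O\Big(\frac1D\Big[Kx_d+\sum_{j<d}\big(Ke^{-4x_{j+1}}+1\big)x_j\Big]\Big)=O\Big(\frac{Kx_d+x_1}D\Big).$$
Its final list differs from $\{\sigma_u\}$ with probability at most
$$\sum_{j\le d}e^{-4x_j}+Ke^{-4x_1}=O(e^{-3x_d}).\tag{16}$$
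It assigns a wrong label with probability at most $Ke^{-4x_1}\le N^{-3}$.

*Part (ii).* By (16), a node enters the sieve of depth $d<a$ with probability $O(x_d^{-3})$. Its expected cost over all sieves is thus $O((Kx_a+x_1)/D)$. Its label after Step 2 is wrong with probability $O(N^{-3})$.

If $N=n$, this gives exact recovery in $a(a+1)/2$ rounds. If $N=K$, Step 3 has expected cost $O((1+K\cdot K^{-3})\log n/D)$ per node and leaves an error probability $O(Kn^{-4})$.

Take $(N,a)=(n,a(r))$ or, when $r\ge3$ and it is cheaper, $(N,a)=(K,a(r-2))$. In either case cap the depth at $\log^*N$, which does not change $L_a(N)$. This proves (ii).

*Part (iii).* Take $N=n$ and $t=\beta'x_a/D_+$, where $1<\beta'<\beta$. By (15), both errors of the first test are at most $e^{-x_a}=1/x_{a-1}$. The second round and the second sieve therefore have expected cost $O((K+\log n)/D)$ per node. The same holds for all remaining work, and the final error bound is unchanged.

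The total expected cost per node is $Kt+O((K+\log n)/D)=(1+o(1))Kt$. This proves (iii).

*Part (i).* Take $N=K$ and run only one sieve, of depth $r$, with no verification. Fix $\eta>0$ and set $t=(1+2\eta)x_r/D$. In the first test, keep a label if its log-likelihood ratio is at least $(1+\eta)x_r$.

For the true label, this log-likelihood ratio has mean $(1+2\eta+o(1))x_r$ and variance $O(x_r)$. So the true label is kept with probability $1-o(1)$. A wrong label is kept with probability at most $e^{-(1+\eta)x_r}$, by Markov's inequality.

If $r=1$, no wrong label is kept, with high probability. If $r\ge2$, the remaining rounds have expected cost $O(K/D)$ and leave exactly the true label with high probability. Each node processed thus costs $(1+2\eta+o(1))KL_r(K)/D$ on average.

Process as many nodes as the budget permits, keeping a reserve of $o(nK/D)$ samples, and let $\eta\to0$ slowly. If the budget does not cover the reserve, the claim is trivial. ∎

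### B.2 Proof of Corollary 5

Since $\log n\le K\le n$, we have $\log^*K=\log^*n+O(1)$.

For partial recovery, Theorem 1 forces $L_r(K)=O(1)$, so $r\ge\log^*K-O(1)$. Conversely, let $z$ be a large constant and take the largest $d$ with $L_d(K)\ge z$. Then $L_d(K)\le e^z$. By (16), one sieve of depth $d$ with target $K$ has error at most $\varepsilon_0$, and its total cost is $O(nK/D)$.

For exact recovery, Theorem 2 forces $\lambda_r=O(1)$, so $a(r)\ge\log^*n-O(1)$. Conversely, Theorem 4(ii) applies with $a(r)=\log^*n$. ∎

### B.3 Proof of Theorem 6

Take $s=\lceil\log^{5/4}n/D\rceil$ and sample each pair in $\mathcal A$ once. This costs $O(K^2s^2)=o(nK/D)$.

For the first test, sample each pair between $u$ and $\mathcal A$ independently with probability $t/s$. The estimates made for Poisson counts remain valid for these binomial counts. Later tests use kernel nodes not yet paired with $u$. With high probability the first test uses at most $s/4$ nodes of each kernel for every $u$. The later tests use $O(\log^*n\cdot\log n/D)=o(s)$ more, so no kernel is exhausted.

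It remains to recover the kernels. Choose the partition of $\mathcal A$ that maximizes the product of $R$ over pairs in the same group. Suppose a partition disagrees with the truth on $d$ pairs. It scores at least as high as the truth with probability at most
$$(\mathbb E_q\sqrt R)^d\le e^{-dD/C_0}.$$

With high probability every true kernel has at least $s/2$ nodes. Call a node *bad* for a partition if it belongs to at least $s/8$ disagreeing pairs, and *good* otherwise. The group of a good node contains more than three quarters of its kernel. Consequently, two good nodes share a group exactly when they share a kernel.

An incorrect partition therefore has some number $j\ge1$ of bad nodes. There are at most $n^{2j}$ such partitions, and each has $d\ge js/16$. The failure probability is at most
$$\sum_{j\ge1}n^{2j}\exp\Big(-\frac{jsD}{16C_0}\Big)=o(1).$$
The rest of the proof of Theorem 4 applies unchanged. ∎
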